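# The Robustness Radius of Generalized Ordinal Rankings from Spectral Seriation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised contrastive regression supervises unlabeled samples with a ranking computed from a noisy similarity matrix. Wang, Dai, Bai and Li stated a sufficient noise tolerance for this ranking. We determine the true tolerance. For every nonnegative similarity matrix and all batch sizes, we give a closed formula for the norm of the smallest symmetric perturbation that changes the ranking, correct up to a universal constant. No other robustness theorem for this ranking, in the same norm, can therefore improve on it by more than that constant on any such instance. For dense similarities we also obtain the exact leading constant, and for signed similarities we obtain two-sided bounds. The earlier tolerance fails on an example with five samples. On a chain of $N$ samples it is $O(N^{-6})$, whereas ours has the correct order $N^{-2}$.

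## I. Introduction

Regression models are often trained with few labels and many unlabeled samples. CLSS [2] uses the unlabeled samples by ranking them with spectral seriation [3] and treating the ranking as supervision. Its successor GCLSS [1] adds labeled samples to the similarity matrix. It fixes anchor scores on the labeled samples and ranks the unlabeled ones by the scores that minimize the Laplacian energy.

Learned features are noisy, so this supervision is useful only if the ranking survives errors in the similarities. The main theoretical result of [1], Theorem III.5, states a tolerance for such errors in terms of eigenvalues, eigenvector entries and a smallest singular value. Nevertheless, that tolerance does not involve the gaps between the scores, and we show that it is not valid in general. A standard normwise estimate repairs it, but can lose a factor proportional to the batch size.

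To close this gap, we study the *robustness radius* $\rho$, the norm of the smallest perturbation that changes the ranking. For nonnegative similarities we prove

$$\frac1{5\kappa+3\beta}\;\le\;\rho\;\le\;\min\Big\{\frac{865}{\kappa},\ \frac1\beta\Big\}.$$

Here $\kappa$ is obtained by inverting one matrix and sorting, and $\beta$ comes from one eigenvalue. The difficult part is the bound by $865/\kappa$. A perturbation acts through the differences between scores, and a large perturbation can shrink the very differences it needs. We show that this feedback costs only a constant factor.

Our contributions are the following:

- We determine the robustness radius up to a universal constant for every nonnegative similarity matrix, with no assumption on conditioning, density or the proportion of labels (Theorem 1).
- We give two-sided bounds for similarities of either sign. For dense similarities they determine the radius with relative error $O(1/m+1/n)$, where $m$ and $n$ count the labeled and unlabeled samples (Theorem 2).
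- We derive guarantees for noise in all features at once and for recomputed Fiedler anchors (Corollaries 1 and 2).
- We give a counterexample to the earlier tolerance and quantify the gain over it (Section IV).

## II. Related works

### A. Spectral seriation

Atkins et al. [3] showed that the Fiedler vector orders a noiseless Robinson matrix. Its behavior under noise has been studied through eigenvector perturbation bounds [2], [4]–[6], and minimax rates for noisy seriation are obtained in [7]. These works have no anchors. The closest result to ours is [1, Theorem III.5], which has no converse.

### B. Robustness of graph-based scores

The GCLSS scores are the harmonic extension of Zhu et al. [8]. Bojchevski and Günnemann [9] certify PageRank-based predictions, including label propagation, against edge insertions and deletions. Thorpe and Wang [10] certify Laplace learning on geometric graphs, and Boudourides [11] gives normwise bounds for a related boundary value problem. Cipolla et al. [12] compute small perturbations that enforce prescribed centralities by numerical optimization. We know of no earlier formula that matches the radius of the whole ranking on every instance.

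### C. Structured perturbations and obstacle decompositions

First-order condition numbers for structured linear systems go back to Higham and Higham [13]. Our quantity $\kappa_1$ below is of this kind. Realizing a residual by a perturbation is the backward error method of Oettli and Prager [14]. Lemma 1 is an analogue, for Laplacians, of Calderón's description of the orbit of a vector under operators bounded on $\ell_1$ and $\ell_\infty$ [15].

Lemma 4 is a finite version of a known decomposition by an obstacle problem. It originates with Brézis and Strauss [16], and was recently used for weak-type estimates by Ouyang, Spector and Stockdale [17] and on graphs by Z. Wang [18]. The choice of scales in Lemma 5 is borrowed from real interpolation [19]. What is new here is the use of these tools to compare first-order sensitivity with the nonlinear radius.

## III. Methodology

We first define the radius and the quantities in our formula. We then describe what a perturbation can do to a score vector, and finally give the robustness analysis. Detailed derivations are in the appendix.

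### A. Preliminary knowledge

A batch consists of a set $B$ of $m$ labeled samples and a set $U$ of $n\ge2$ unlabeled samples. Put $N=m+n$, $h=\lfloor N/2\rfloor$ and $\mu=\min\{m,n\}$. For a symmetric matrix $E$, define

$$(L_Ex)_i=\sum_jE_{ij}(x_i-x_j),\qquad \|E\|_\infty=\max_i\sum_j|E_{ij}|.$$

Let $S$ be the symmetric similarity matrix of the batch, and let $L=L_S$, with blocks $L'=L_{UU}$ and $L_m=L_{UB}$. Given anchors $r\in\mathbb R^B$, the score vector $u$ of [1, Corollary III.2] is

$$u_B=r,\qquad u_U=-L'^{-1}L_mr .$$

Equivalently, $u_B=r$ and $Lu$ vanishes on $U$. The *generalized ranking* is the order of the entries of $u_U$. We assume throughout that $L'$ is invertible and that these entries are distinct.

GCLSS takes $r$ to be a Fiedler vector of the labeled block. We allow any $r$ and hold it fixed until Corollary 2.

A symmetric matrix $E$, with entries of either sign, *breaks* the ranking if $(L+L_E)_{UU}$ is singular or if the scores of $(S+E,r)$ tie or reverse a pair in $U$. The **robustness radius** is

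$$\rho=\inf\{\|E\|_\infty: E\text{ breaks the ranking}\}.$$

Its value is the same if only strict reversals in nonsingular systems are counted (Appendix G). It is also the same if $E_{BB}=0$ is required, because that block does not enter the scores.

Let $G$ be $L'^{-1}$ padded with zeros to size $N\times N$. Thus $y=Gf$ means that $y_B=0$ and $Ly=f$ on $U$. For $a,b\in U$, put $g^{ab}=G(e_a-e_b)$.

Write $x_{[1]}\ge\dots\ge x_{[N]}$ for the sorted entries of $x\in\mathbb R^N$. Its *quasi-ranges* are $w_j(x)=x_{[j]}-x_{[N+1-j]}$ for $j\le h$, and $w_j(x)=0$ for $j>h$. Define

$$Q(g,x)=\sum_jw_j(g)w_j(x),\qquad M(g,x)=\max_{\|E\|_\infty\le1}g^\top L_Ex .$$

Since $g^\top L_Ex=\sum_{i<j}E_{ij}(g_i-g_j)(x_i-x_j)$, the number $M(g,x)$ is the value of a maximum-weight fractional matching with weights $|g_i-g_j||x_i-x_j|$. Our bounds use

$$\kappa=\max_{a\ne b\in U}\frac{Q(g^{ab},u)}{|u_a-u_b|},\qquad \kappa_1=\max_{a\ne b\in U}\frac{M(g^{ab},u)}{|u_a-u_b|},\qquad \beta=\frac{\mu}{n\lambda_1}. \tag{1}$$

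Here $\lambda_1$ is the smallest eigenvalue of $L'$. We use $\beta$ only when $S\ge0$ entrywise, in which case $\lambda_1>0$.

Both $Q(\cdot,u)$ and $M(\cdot,u)$ are seminorms, by (2) and (3) below for $Q$. Hence only the $n-1$ pairs that are adjacent in the ranking matter in (1), and $\kappa$ costs $O(n^3+nN\log N)$ operations.

### B. Describing perturbations by quasi-ranges

For real $t>0$, let

$$\Sigma_t=\{\sigma\in\mathbb R^N:\ \mathbf 1^\top\sigma=0,\ \|\sigma\|_\infty\le1,\ \|\sigma\|_1\le2t\}.$$

The positive and negative parts of such a vector have equal mass, at most $\min\{t,h\}$. Placing them on the largest and smallest entries of $x$ gives

$$D_t(x):=\max_{\sigma\in\Sigma_t}\sigma^\top x=\int_0^tw_{\lceil s\rceil}(x)\,ds=\sum_{j\le h}d_j(x)\min\{j,t\}, \tag{2}$$

where $d_j=w_j-w_{j+1}\ge0$. So $D_t$ is a seminorm that vanishes exactly on constant vectors, and $D_t(x)$ is concave and nondecreasing in $t$.

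Let $P(x)$ be the Minkowski sum $\sum_{j\le h}d_j(x)\Sigma_j$. Summation by parts gives its support function:

$$\max_{f\in P(x)}g^\top f=\sum_jd_j(x)D_j(g)=Q(g,x)=\sum_jd_j(g)D_j(x). \tag{3}$$

Comparing support functions yields

$$D_j(x)\le cD_j(x')\ \text{ for all } j\quad\Longrightarrow\quad P(x)\subseteq cP(x'), \tag{4}$$

$$\frac{D_t(x)}{t}\,\Sigma_t\subseteq P(x). \tag{5}$$

For (5), note that $D_t(g)D_t(x)/t\le Q(g,x)$ by Chebyshev's integral inequality on $[0,t]$.

**Lemma 1.** *We have $M(g,x)\le Q(g,x)\le5M(g,x)$. Consequently $L_Ex\in\|E\|_\infty P(x)$, and every $f\in\varepsilon P(x)$ equals $L_Ex$ for some symmetric $E$ with $\|E\|_\infty\le5\varepsilon$.*

Applying the last statement to $-f$ gives a way to break the ranking.

> **(R)** Suppose that $x_B=r$, that $x$ ties or reverses a pair in $U$, and that $Lx=f$ on $U$ for some $f\in\varepsilon P(x)$. Then $\rho\le5\varepsilon$.

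Indeed, $(L+L_E)x$ then vanishes on $U$. Either the perturbed system is singular, or $x$ is its score vector.

### C. Robustness analysis of the generalized ranking

Put $\Phi(t)=D_t(u)$, which is positive, and $P_t=(\Phi(t)/t)\Sigma_t\subseteq P(u)$. We measure a change $y$ of the scores in two ways:

$$\operatorname{Lip}(y)=\max_{a\ne b\in U}\frac{|y_a-y_b|}{|u_a-u_b|},\qquad \|y\|_u=\sup_{t>0}\frac{D_t(y)}{\Phi(t)} .$$

By (2), the supremum is attained at an integer $t\le h$. If $\operatorname{Lip}(y)<1$, then $u+y$ has the same ranking as $u$.

By (3), $\kappa=\max_{f\in P(u)}\operatorname{Lip}(Gf)$. We also define a feedback gain $\Theta$, and the versions of both quantities that use a single scale $t$:

$$\Theta=\max_{f\in P(u)}\|Gf\|_u,\qquad \kappa_*=\sup_{t>0}\max_{f\in P_t}\operatorname{Lip}(Gf),\qquad \Theta_*=\sup_{t>0}\max_{f\in P_t}\|Gf\|_u .$$

Four more lemmas prepare the main result. The first holds for similarities of either sign.

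**Lemma 2.** *The following hold:*

- (a) $1/\rho\le\kappa+\Theta$;
- (b) $\kappa\le5/\rho+\Theta$;
- (c) $\kappa_*\le10/\rho$;
- (d) $|1/\rho-\kappa_1|\le5\Theta$.

It remains to control $\Theta$. Lemma 3 bounds it from above. Lemmas 4 and 5 show that a single scale accounts for a constant fraction of it.

**Lemma 3.** *If $S\ge0$, then $\|Gf\|_u\le4\operatorname{Lip}(Gf)+3\beta$ for every $f\in P(u)$.*

**Lemma 4.** *Let $S\ge0$ and $\theta,t>0$. If $\mathbf 1^\top f=0$ and $\|f\|_1\le2\theta t$, then there is $\nu\in\theta\Sigma_t$ such that $w_j(G(f-\nu))=0$ for every integer $j>t$.*

**Lemma 5.** *If $S\ge0$, then $\Theta\le20\,\Theta_*$.*

We can now prove the main theorem.

**Theorem 1.** *For every $S\ge0$, all $m$ and $n$, and all anchors $r$ satisfying the assumptions of Section III-A,*

$$\frac1{5\kappa+3\beta}\le\rho\le\min\Big\{\frac{865}\kappa,\ \frac1\beta\Big\}.$$

*In particular, every symmetric $\Delta S$ with $\|\Delta S\|_\infty<1/(5\kappa+3\beta)$ preserves the generalized ranking. No valid tolerance exceeds this one by more than a universal constant factor on any such instance.*

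*Proof.* Lemma 3 gives $\Theta\le4\kappa+3\beta$, so Lemma 2(a) gives the lower bound.

Next, set every entry of $E$ between $B$ and $U$ equal to $-\lambda_1/m$, and all other entries to zero. This replaces $L'$ by the singular matrix $L'-\lambda_1I$. Its norm is $\lambda_1\max\{m,n\}/m=1/\beta$. Hence $\beta\le1/\rho$.

Lemmas 5, 3 and 2(c), in this order, now give

$$\Theta\le20\Theta_*\le20(4\kappa_*+3\beta)\le 860/\rho .$$

By Lemma 2(b), $\kappa\le865/\rho$. ∎

The next theorem allows negative similarities and identifies the leading constant.

**Theorem 2.** *Let $S$ have entries of either sign, and let $\gamma=\|L'^{-1}\|_\infty$. Then*

$$1/\rho\le\kappa+2\gamma\qquad\text{and}\qquad|1/\rho-\kappa_1|\le10\gamma .$$

*If all similarities lie in $[0,1]$ and those between $B$ and $U$ are at least $s_0>0$, then*

$$\Big|\frac1{\rho\,\kappa_1}-1\Big|\le\frac{50}{s_0}\Big(\frac1m+\frac1n\Big).$$

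Noise in the features is a special case of noise in the matrix.

**Corollary 1.** *Let $S_{ij}=z_i^\top z_j\ge0$ for unit vectors $z_i$. Replace each $z_i$ by a unit vector $\tilde z_i$ with $\|\tilde z_i-z_i\|_2\le\eta_i$. The ranking is preserved if*

$$(N-2)\max_i\eta_i+\sum_i\eta_i<\frac1{5\kappa+3\beta}.$$

*Proof.* The perturbation satisfies $E_{ii}=0$ and $|E_{ij}|\le\eta_i+\eta_j$. Apply Theorem 1. ∎

For one corrupted feature, the left side is $(N-1)\eta_i$, as in [1, Corollary III.6]. Finally, we let the anchors move.

**Corollary 2.** *Let $S\ge0$. Let $r$ be the unit Fiedler vector of $L_{BB}$, or of the Laplacian of $S_{BB}$, with eigenvalue at distance $\Gamma>0$ from the other eigenvalues. Let $\tilde r$ be recomputed from $S+E$, with $\tilde r^\top r\ge0$. Let $\delta$ be the smaller of $\Phi(h)/h$ and the least gap between entries of $u_U$. Then $(S+E,\tilde r)$ and $(S,r)$ give the same ranking whenever*

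$$\|E\|_\infty<\min\Big\{\frac1{15\kappa+3\beta},\ \frac{\Gamma\delta}{23}\Big\}.$$

## IV. Analytical validation

The tolerance stated in [1, Theorem III.5] is

$$\tau_0=\min\Big\{\frac{\sigma_{\min}(L_m)}2,\ \frac{\lambda_1^2\,\sigma_{\min}(L_m)\min_{i\ne j,\,k}|\alpha_{ik}-\alpha_{jk}|}{8\sqrt2\,\lambda_n\,n\,\|L_m\|_\infty}\Big\}.$$

We read $(\lambda_i,\alpha_i)$ as the eigenpairs of $L'$, as in [1, Corollary III.2]. The theorem itself prints $L_m$, which need not be square. We also take $i\ne j$, since otherwise $\tau_0=0$.

### A. A counterexample to the earlier tolerance

Let $B=\{1,2,3\}$ and $U=\{4,5\}$. For small $\eta$, define $S^\eta$ by

$$S_{12}=S_{23}=2,\qquad S_{13}=S_{45}=1,\qquad S_{UB}=\begin{pmatrix}1+\eta&1&1-\eta\\1-\eta&2&1+\eta\end{pmatrix}.$$

The degrees do not depend on $\eta$. The vector $r=(1,0,-1)/\sqrt2$ is the Fiedler vector both of the Laplacian of $S_{BB}$, whose spectrum is $0,4,6$, and of $L_{BB}$, whose spectrum is $6$ and $(11\pm\sqrt{41})/2$. Moreover,

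$$L'=\begin{pmatrix}4&-1\\-1&5\end{pmatrix},\qquad u_U=\frac{\sqrt2\,\eta}{19}\,(4,-3)^\top .$$

So $S^\eta$ and $S^{-\eta}$ give opposite rankings, and they are at distance $4|\eta|$.

At $\eta=0$ the block $L_m$ has rank two, and the eigenvectors of $L'$ satisfy $|\alpha_{1k}|\ne|\alpha_{2k}|$ for both $k$. Hence $\tau_0$ stays bounded away from zero as $\eta\to0$, and the stated theorem fails for small $\eta\neq 0$. Dividing by $10$ and placing ones on the diagonal gives the same example with cosine similarities, because the matrix becomes diagonally dominant.

### B. Comparison on a chain

Join consecutive samples in $0,\dots,N-1$ with similarity $1$, and anchor the two ends at $0$ and $1$. Then $u_i=i/(N-1)$. For an adjacent pair,

$$g^{k,k+1}_i=u_i-\mathbf 1[i>k].$$

The $j$-th quasi-ranges of both vectors equal $1-2j/N+O(1/N)$, so $\kappa\sim N^2/6$. Since $\lambda_1\asymp N^{-2}$, we have $\beta\asymp N$. Theorem 1 gives $\rho\asymp N^{-2}$.

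For comparison, the usual normwise estimate for the perturbed scores $x$ is $\|x-u\|_\infty\le\gamma\|E\|_\infty w_1(x)$. Here $\gamma\asymp N^2$ and the gaps are $1/(N-1)$, so it certifies only order $N^{-3}$. Also $\min_{i\ne j,k}|\alpha_{ik}-\alpha_{jk}|\le2/(n-1)$, so $\tau_0=O(N^{-6})$.

### C. Necessity of the second term

Let $m=n$, and let $U$ be a chain with similarity $K$. Join its two ends with similarity $1$ to anchors of values $1$ and $-1$. Give the other anchors the value $0$ and no links to $U$.

As $K\to\infty$, the gaps in $u_U$ are $(1+o(1))/K$, and $\sum_jw_j(u)\le\|u\|_1\to2$. For adjacent $a,b$, the vector $g^{ab}$ is largest at $a$ and smallest at $b$, so $w_1(g^{ab})\le1/K$. Hence $\kappa\le2+o(1)$.

On the other hand, $\lambda_1\le\mathbf 1^\top L'\mathbf 1/n=2/n$, so $\rho\le2/n$. Thus $\beta$ cannot be dropped from Theorem 1.

## V. Discussion and conclusion

For nonnegative similarities, the robustness radius of the generalized ranking has the order of $1/(\kappa+\beta)$ on every instance. The first term measures the sensitivity of adjacent scores, and the second measures how weakly the unlabeled samples are tied to the anchors. For dense batches, fractional matchings give the radius to leading order.

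We have not optimized the constant $865$. For signed similarities, Theorem 2 is tight only when $\gamma$ is small compared with $\kappa_1$. Corollaries 1 and 2 are sufficient conditions, and we claim no converse for them. Like the theorem of [1], our results concern the stability of the ranking and not its agreement with the true labels.

## Appendix

### A. Proof of Lemma 1

*The bound $M\le Q$.* Let $\|E\|_\infty\le1$, and put $k_g(s)=\min\{\#\{i:g_i>s\},\ \#\{i:g_i\le s\}\}$. The pairs separated by the set $\{g>s\}$ have total $|E|$-weight at most $k_g(s)$. Write $|g_i-g_l|$ as an integral over level sets, and likewise $|x_i-x_l|$. This gives

$$g^\top L_Ex\le\iint\min\{k_g(s),k_x(s')\}\,ds\,ds' .$$

The set $\{s:k_g(s)\ge j\}$ is an interval of length $w_j(g)$. So the right side equals $Q(g,x)$.

*The bound $Q\le5M$.* Fix sortings of $g$ and $x$, and put $\pi(i,l)=(g_i-g_l)(x_i-x_l)$. For $j\le h$, let $p,p'$ index the $j$-th largest and $j$-th smallest entries of $g$. Let $q,q'$ do the same for $x$. Put

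$$X=(g_p-g_{p'})(x_q-x_{q'})=w_j(g)w_j(x),\qquad Y=(g_q-g_{q'})(x_p-x_{p'}).$$

Expanding shows that

$$X+Y=\pi(p,q')+\pi(p',q)-\pi(p,q)-\pi(p',q'),\qquad XY=\pi(p,p')\,\pi(q,q').$$

Considering the cases $|Y|\ge X$ and $|Y|<X$ gives $X\le|X+Y|+\sqrt{|XY|}$. Therefore

$$X\le|\pi(p,q')|+|\pi(p',q)|+|\pi(p,q)|+|\pi(p',q')|+\tfrac12|\pi(p,p')|+\tfrac12|\pi(q,q')| .$$

Each of the four roles $p,p',q,q'$ carries total coefficient $5/2$. As $j$ varies, an index plays at most one role for $g$ and at most one for $x$. Also $\pi(i,i)=0$.

Summing over $j$ gives $Q(g,x)\le\sum_{i<l}Z_{il}|\pi(i,l)|$ for a symmetric matrix $Z\ge0$ with $\|Z\|_\infty\le5$. The choice $E_{il}=Z_{il}\operatorname{sign}\pi(i,l)/5$ proves the bound.

Finally, $M(\cdot,x)$ and $Q(\cdot,x)$ are the support functions of the compact convex sets $\{L_Ex:\|E\|_\infty\le1\}$ and $P(x)$. This gives both inclusions. ∎

### B. Proof of Lemma 2

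**(a)** Let $\varepsilon=\|E\|_\infty$ with $\varepsilon\Theta<1$. By Lemma 1 and (4), $L_Ez\in\varepsilon\|z\|_uP(u)$ for every $z$. Hence

$$\|GL_Ez\|_u\le\varepsilon\Theta\|z\|_u,\qquad\operatorname{Lip}(GL_Ez)\le\varepsilon\kappa\|z\|_u. \tag{6}$$

Suppose that $z_B=0$ and that $(L+L_E)z$ vanishes on $U$. Then $z=-GL_Ez$, so $\|z\|_u=0$. Thus $z$ is constant, and so $z=0$. The perturbed system is therefore nonsingular.

Its score vector $x$ satisfies $x-u=-GL_Ex$. Since $\|u\|_u=1$, (6) gives

$$\|x\|_u\le\frac1{1-\varepsilon\Theta},\qquad \|x-u\|_u\le\frac{\varepsilon\Theta}{1-\varepsilon\Theta},\qquad \operatorname{Lip}(x-u)\le\frac{\varepsilon\kappa}{1-\varepsilon\Theta}. \tag{7}$$

The last quantity is less than $1$ when $\varepsilon(\kappa+\Theta)<1$.

**(b)** We may assume $\kappa>\Theta$. The set $P(u)$ is symmetric about the origin, so there are $f\in P(u)$ and $a\ne b$ with $(Gf)_a-(Gf)_b=-\kappa(u_a-u_b)$.

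The vector $x=u+Gf/\kappa$ ties $a$ and $b$, and $Lx=f/\kappa$ on $U$. Also $D_j(x)\ge(1-\Theta/\kappa)\Phi(j)$ for all $j$. By (4), $f/\kappa\in(\kappa-\Theta)^{-1}P(x)$. Then (R) gives $\rho\le5/(\kappa-\Theta)$.

**(c)** Let $f\in P_t$ with $\ell=\operatorname{Lip}(Gf)>0$. After changing the sign of $f$ if necessary, $x^s=u+sGf/\ell$ ties or reverses a pair for every $s\ge1$.

Some $s\ge1$ satisfies $D_t(x^s)\ge s\Phi(t)/2$. Indeed, $s=1$ works if $D_t(Gf/\ell)\le\Phi(t)/2$, and otherwise every sufficiently large $s$ works. For this $s$, (5) gives

$$\frac{sf}\ell\in\frac2\ell\cdot\frac{D_t(x^s)}t\,\Sigma_t\subseteq\frac2\ell\,P(x^s).$$

By (R), $\rho\le10/\ell$.

**(d)** First suppose that $\varepsilon(\kappa_1+5\Theta)<1$. Write $x-u=-GL_Eu-GL_E(x-u)$. By the definition of $\kappa_1$, the first term has $\operatorname{Lip}$ at most $\varepsilon\kappa_1$. For the second term use (6), (7) and $\kappa\le5\kappa_1$. We obtain

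$$\operatorname{Lip}(x-u)\le\varepsilon\kappa_1\frac{1+4\varepsilon\Theta}{1-\varepsilon\Theta}<\frac{(1-5\varepsilon\Theta)(1+4\varepsilon\Theta)}{1-\varepsilon\Theta}\le1 .$$

So $1/\rho\le\kappa_1+5\Theta$.

For the other direction we may assume $\kappa_1>5\Theta$. Choose $E_0$ with $\|E_0\|_\infty\le1/\kappa_1$ such that $x=u-GL_{E_0}u$ has a tie in $U$. By (6), $\|x-u\|_u\le\Theta/\kappa_1$. Lemma 1 and (4) give

$$L_{E_0}(u-x)\in\frac\Theta{\kappa_1^2}P(u)\subseteq\frac{\Theta}{\kappa_1(\kappa_1-\Theta)}P(x).$$

Use Lemma 1 to write this vector as $L_{E_1}x$. Then $(L+L_{E_0+E_1})x$ vanishes on $U$, so $E_0+E_1$ breaks the ranking. Hence

$$\rho\le\frac1{\kappa_1}+\frac{5\Theta}{\kappa_1(\kappa_1-\Theta)}=\frac{\kappa_1+4\Theta}{\kappa_1(\kappa_1-\Theta)}\le\frac1{\kappa_1-5\Theta}.\qquad∎$$

### C. Proof of Lemma 3

Put $y=Gf$, $\ell=\operatorname{Lip}(y)$ and $\omega=\Phi(\mu)/\mu$. Let $c$ be a median of all $N$ entries of $u$. Treating the entries above and below $c$ separately shows that

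$$\sum_{i\in T}|u_i-c|\le\Phi(k)\quad\text{whenever }|T|\le k. \tag{8}$$

By linear interpolation, choose an $\ell$-Lipschitz function $F$ on $\mathbb R$ with $F(u_i)=y_i$ for $i\in U$. Write $y=F(c)\mathbf 1_U+z$. Then $|z_i|\le\ell|u_i-c|$ for every $i$. For integers $k\le h$, (8) and the concavity of $\Phi$ give

$$D_k(z)\le\ell\Phi(2k)\le2\ell\Phi(k),\qquad D_k(\mathbf 1_U)=\min\{k,\mu\}\le\Phi(k)/\omega .$$

It therefore suffices to prove $|F(c)|\le(2\ell+3\beta)\omega$.

Remove from $U$ the $q=\lfloor\mu/2\rfloor$ samples whose scores are farthest from $c$, and call the remaining set $A$. Then $|A|\ge n/2$. Since $\mu/2\le q+1\le\mu$, (8) gives

$$|u_i-c|\le\frac{\Phi(q+1)}{q+1}\le2\omega\qquad(i\in A).$$

Let $\psi$ equal $1$ on $A$ and $0$ on $B$, with $L\psi=0$ on $U\setminus A$. The maximum principle gives $0\le\psi\le1$. Hence the numbers $p_i=(L\psi)_i$, $i\in A$, are nonnegative, and

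$$\sum_{i\in A}p_i=\psi^\top L\psi\ge\lambda_1n/2,\qquad \sum_{i\in A}p_iy_i=\psi^\top Ly=\psi^\top f .$$

We have $w_j(\psi)\le1$ for all $j$. We also have $w_j(\psi)=0$ for $j>\min\{m+q,n\}$, and $\min\{m+q,n\}\le3\mu/2$. By (3),

$$|\psi^\top f|\le Q(\psi,u)\le\Phi(3\mu/2)\le\tfrac32\mu\omega .$$

So a weighted average of $y$ over $A$ has absolute value at most $3\mu\omega/(n\lambda_1)=3\beta\omega$. Every $y_i$ with $i\in A$ is within $2\ell\omega$ of $F(c)$. This gives the required bound. ∎

### D. Proof of Lemma 4

Let $H$ be the space of vectors that are constant on $B$. On $H$, minimize the convex function

$$J(\chi)=\tfrac12\chi^\top L\chi-f^\top\chi+\theta\|\chi\|_1 .$$

Write $\chi=\chi_0+c\mathbf 1$ with $\chi_0$ vanishing on $B$. Then $J(\chi)\ge\frac12\lambda_1\|\chi_0\|_2^2-f^\top\chi_0+\theta m|c|$, so a minimizer $\chi$ exists.

By optimality there is a vector $\nu$ such that

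- $\|\nu\|_\infty\le\theta$;
- $\nu_i=\theta\operatorname{sign}\chi_i$ whenever $\chi_i\ne0$;
- $L\chi-f+\nu$ is orthogonal to $H$.

Averaging $\nu$ over $B$ preserves these properties, so we may assume $\nu\in H$.

Testing against $\mathbf 1$ gives $\mathbf 1^\top\nu=0$. Testing against $e_i$ for $i\in U$ gives $G(f-\nu)=\chi-c\mathbf 1$.

Now let $T=\{i:\nu_i>0\}$, so that $\mathbf 1_T\in H$. We have $\chi\ge0$ on $T$ and $\chi\le0$ outside $T$. Since $S\ge0$,

$$\mathbf 1_T^\top L\chi=\sum_{i\in T,\ j\notin T}S_{ij}(\chi_i-\chi_j)\ge0 .$$

Hence $\mathbf 1_T^\top\nu\le\mathbf 1_T^\top f\le\|f\|_1/2\le\theta t$, and so $\nu\in\theta\Sigma_t$.

It follows that $\chi$ has at most $t$ positive entries and at most $t$ negative entries. Therefore $w_j(\chi)=0$ for $j>t$. Quasi-ranges are unchanged by adding a constant, which proves the lemma. ∎

### E. Proof of Lemma 5

The definition of $\Theta_*$ says that, for all real $s,t>0$,

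$$\sigma^\top G\sigma'\le\Theta_*\frac{t\,\Phi(s)}{\Phi(t)}\qquad(\sigma\in\Sigma_s,\ \sigma'\in\Sigma_t). \tag{9}$$

Choose an integer $k\le h$, $\sigma\in\Sigma_k$ and $f\in P(u)$ with $\sigma^\top Gf=\Theta\Phi(k)$. Write $d_j=d_j(u)$, and split

$$f=f_1+f_2,\qquad f_1\in\sum_{j\le k}d_j\Sigma_j,\qquad f_2\in\sum_{j>k}d_j\Sigma_j .$$

Both parts lie in $P(u)$. By (2),

$$\|f_1\|_1\le2\Phi(k),\qquad\sum_{j>k}d_j\le\Phi(k)/k .$$

*Small scales.* By continuity, choose $s\in(0,k)$ with $\Phi(s)=\Phi(k)/4$. Apply Lemma 4 to $f_1$, with height $\theta=\Phi(k)/s$ and scale $s$. This gives $\nu\in4P_s$ such that $\xi=G(f_1-\nu)$ has $w_j(\xi)=0$ for $j>s$. Hence

$$D_k(\xi)=D_s(\xi)\le D_s(Gf_1)+D_s(G\nu)\le(\Theta+4\Theta_*)\,\Phi(k)/4 .$$

Also $D_k(G\nu)\le4\Theta_*\Phi(k)$. Therefore

$$\sigma^\top Gf_1\le(\Theta/4+5\Theta_*)\,\Phi(k). \tag{10}$$

*Large scales.* The function $\Phi(t)/t$ is continuous and tends to zero. Choose $t>k$ with $\Phi(t)/t=\Phi(k)/(4k)$. Apply Lemma 4 to $\sigma$, with height $\theta=k/t$ and scale $t$. This gives $\tau\in(k/t)\Sigma_t$ such that $\chi=G(\sigma-\tau)$ has $w_j(\chi)=0$ for $j>t$.

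Since $G$ is symmetric, $\sigma^\top Gf_2=\tau^\top Gf_2+\chi^\top f_2$. The first term satisfies

$$\tau^\top Gf_2\le(k/t)\,\Theta\,\Phi(t)=\Theta\Phi(k)/4 .$$

For the second term, (9) and the symmetry of $G$ give

$$D_t(G\sigma)\le\Theta_*\frac{t\,\Phi(k)}{\Phi(t)}=4k\Theta_*,\qquad D_t(G\tau)\le k\Theta_* .$$

So $D_j(\chi)\le D_t(\chi)\le5k\Theta_*$ for every $j$. It follows that $\chi^\top f_2\le\sum_{j>k}d_jD_j(\chi)\le5\Theta_*\Phi(k)$. Therefore

$$\sigma^\top Gf_2\le(\Theta/4+5\Theta_*)\,\Phi(k). \tag{11}$$

Adding (10) and (11) gives $\Theta\le\Theta/2+10\Theta_*$. ∎

### F. Proofs of Theorem 2 and Corollary 2

*Theorem 2.* Let $\sigma\in\Sigma_k$ for an integer $k\le h$. Since $G$ is symmetric, $\|G\sigma\|_\infty\le\gamma$ and $\|G\sigma\|_1\le2k\gamma$. Hence $w_j(G\sigma)\le2\gamma$ and $\sum_jw_j(G\sigma)\le2k\gamma$.

The numbers $w_j(u)$ are nonincreasing, so $Q(G\sigma,u)\le2\gamma\Phi(k)$. By (3), $\Theta\le2\gamma$. Parts (a) and (d) of Lemma 2 give the first two claims.

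In the dense case, $L'^{-1}\ge0$ and $L'\mathbf 1\ge ms_0\mathbf 1$ entrywise, so $\gamma\le1/(ms_0)$. Some pair in $U$ has $|u_a-u_b|\le w_1(u)/(n-1)$. All eigenvalues of $L'$ are at most $N$, so

$$w_1(g^{ab})\ge(e_a-e_b)^\top G(e_a-e_b)\ge2/N .$$

Thus $\kappa\ge2(n-1)/N\ge n/N$, and $\kappa_1\ge n/(5N)$. It follows that $10\gamma/\kappa_1\le50N/(s_0mn)$. ∎

*Corollary 2.* We use the following form of the Davis–Kahan theorem [20]. Suppose that an eigenvalue of a symmetric matrix is at distance $\Gamma$ from the other eigenvalues. Under a symmetric perturbation of spectral norm $\zeta$, the corresponding unit eigenvector moves by at most $2^{3/2}\zeta/\Gamma$, provided that the two eigenvectors have nonnegative inner product.

Here $\zeta\le2\|E\|_\infty$, so $\|\tilde r-r\|_2\le2^{5/2}\delta/23<\delta/4$. Let $v$ be the score vector of $(S,\tilde r-r)$. The maximum principle gives $\|v\|_\infty\le\delta/4$. Hence $\operatorname{Lip}(v)\le1/2$. Since $\Phi(k)\ge k\delta$ for $k\le h$, we also have $\|v\|_u\le1/2$.

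The scores $u+v$ of $(S,\tilde r)$ therefore have the same ranking as $u$, with every gap at least half as large. By (3), $Q(g,u+v)\le\frac32Q(g,u)$. So the value of $\kappa$ for $(S,\tilde r)$ is at most $3\kappa$, and $\beta$ is unchanged. Apply Theorem 1 to $(S,\tilde r)$. ∎

### G. Strict reversals give the same radius

The scores solve $Ax=b$ with $A=L'$ and $b=-L_mr$. Since $u_U$ has distinct entries, $r$ is not constant. So the linear map from $E$ to the change in $(A,b)$ is onto the space of pairs consisting of a symmetric matrix and a vector. It is therefore an open map. It suffices to find a strict reversal near every pair $(A,b)$ that breaks the ranking.

A tie in a nonsingular system becomes a reversal after a small change of $b$.

If $A$ is singular, conjugate it by a small rotation so that its kernel contains a nonconstant vector. Then change $b$ slightly so that its orthogonal projection $z$ onto that kernel is nonconstant. As $\eta\downarrow0$, the solution for $A\pm\eta I$ is $\pm z/\eta+O(1)$. One of the two signs reverses a pair. ∎

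## References

[1] C. Wang, W. Dai, H. Bai and X. Li, "Contrastive learning for semi-supervised deep regression with generalized ordinal rankings from spectral seriation," arXiv:2512.09267, 2025.

[2] W. Dai et al., "Semi-supervised contrastive learning for deep regression with ordinal rankings from spectral seriation," *NeurIPS*, 2023.

[3] J. Atkins, E. Boman and B. Hendrickson, "A spectral algorithm for seriation and the consecutive ones problem," *SIAM J. Comput.*, vol. 28, 1998.

[4] F. Fogel, A. d'Aspremont and M. Vojnovic, "Spectral ranking using seriation," arXiv:1406.5370.

[5] A. Natik and A. Smith, "Consistency of spectral seriation," arXiv:2112.04408.

[6] R. Wu, W. Wang and J. Lv, "Generalized Laplacian in spectral seriation on manifold data," arXiv:2611.10494.

[7] Y. Issartel, C. Giraud and N. Verzelen, "Minimax optimal seriation in polynomial time," arXiv:2405.08747.

[8] X. Zhu, Z. Ghahramani and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," *ICML*, 2003.

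[9] A. Bojchevski and S. Günnemann, "Certifiable robustness to graph perturbations," *NeurIPS*, 2019.

[10] M. Thorpe and B. Wang, "Robust certification for Laplace learning on geometric graphs," arXiv:2104.10837.

[11] M. Boudourides, "Boundary-value Friedkin–Johnsen dynamics and influence-based centralities on networks," arXiv:2602.08704.

[12] S. Cipolla, F. Durastante and B. Meini, "Enforcing Katz and PageRank centrality measures in complex networks," arXiv:2409.02524.

[13] D. J. Higham and N. J. Higham, "Backward error and condition of structured linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

[14] W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides," *Numer. Math.*, vol. 6, 1964.

[15] A. P. Calderón, "Spaces between $L^1$ and $L^\infty$ and the theorem of Marcinkiewicz," *Studia Math.*, vol. 26, 1966.

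[16] H. Brézis and W. Strauss, "Semi-linear second-order elliptic equations in $L^1$," *J. Math. Soc. Japan*, vol. 25, 1973.

[17] Y. Ouyang, D. Spector and C. B. Stockdale, "A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$," arXiv:2608.18068.

[18] Z. Wang, "Endpoint Riesz transforms on normalized graphs," arXiv:2609.28531.

[19] Yu. Brudnyi and N. Krugljak, *Interpolation Functors and Interpolation Spaces I*, North-Holland, 1991.

[20] Y. Yu, T. Wang and R. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.
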